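# Attainability of Generalised Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised correlations of Fissler and Pohle (2023) attain every value in $[-1,1]$, whatever the two marginal distributions are. We extend their main theorem to $d$ variables by studying the matrices that are attainable for every choice of marginals. The entries can vary freely over intervals $[-w_{ij},w_{ij}]$ if and only if $w$ lies in Edmonds' matching polytope. For $d\le4$, we describe all such matrices by explicit inequalities and show that each is produced by a single copula, common to all marginals and functionals. From $d=5$ onwards, a common copula need not exist. It does exist once the correlations are divided by a factor of order $\log d$, and this order is optimal. In every dimension, it suffices to check marginals with at most $2d+2$ atoms.

*Keywords:* attainability; compatibility; copula; generalised error; matching polytope; random partition

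## 1 Introduction

To specify a model through correlations, one has to know which values are compatible with the marginal distributions. For Pearson correlation, the answer depends on the marginals even for two variables (Embrechts et al., 2002).

Fissler and Pohle (2023) remove this difficulty for a large class of measures. Given statistical functionals $T_1,T_2$, they use generalised errors $Z_i=e_{T_i}(X_i)$, which are centred increasing functions of $X_i$, and define

$$
\mathrm{Cor}_{T_1,T_2}(X_1,X_2)=
\begin{cases}
\mathbb E[Z_1Z_2]\,/\,|\mathbb E[Z_1Z_2']|, & \mathbb E[Z_1Z_2]<0,\\
\mathbb E[Z_1Z_2]\,/\,\mathbb E[Z_1Z_2''], & \mathbb E[Z_1Z_2]\ge0.
\end{cases}
\tag{1.1}
$$

Here $(Z_1,Z_2')$ is the countermonotonic coupling and $(Z_1,Z_2'')$ the comonotonic one. Their main result, Theorem 3.7, shows that (1.1) is symmetric and lies in $[-1,1]$. It equals $-1$, $0$ and $1$ under countermonotonicity, independence and comonotonicity, and the converse holds at $\pm1$ for strictly increasing errors. Mixing the three couplings yields all of $[-1,1]$ for any marginals.

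With more variables, the question of attainability returns. Three correlations of $-1$ are possible for the indicators of three rare events, but not for three fair coins. We therefore ask what takes the place of $[-1,1]$ in dimension $d$.

### 1.1 Contributions and plan of the paper

Section 2 introduces the set $\mathcal U_d$ of matrices that are attainable for all marginals and states the main result, Theorem 2.3. We determine exactly which symmetric boxes fit into $\mathcal U_d$, describe $\mathcal U_d$ completely for $d\le4$, and give a finite-dimensional membership criterion for all $d$.

In the bivariate case, one copula delivers a prescribed correlation for all marginals simultaneously. We show that this remains true precisely up to dimension four. In general, insisting on one copula costs a factor of exact order $\log d$.

These last two statements require constructions that work for all marginals without coming from one copula. Section 3 provides them through *error fields*, which are relaxations of the quantile error process. Section 4 concludes. The proofs are in the Appendix.

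### 1.2 Related literature

Two papers are closest to ours. Huber and Marić (2015) rescale each covariance affinely between its Fréchet–Hoeffding bounds. They show that a matrix of these parameters is attainable for all marginals once it is attainable for fair coins. Their parameter has no fixed value under independence, and the corresponding statement for (1.1) is false from $d=4$ onwards (Example 2.5).

Koike et al. (2024, Theorem 4) consider Pearson correlation matrices that are invariant under common marginal transformations. For identical continuous marginals, these form the clique partition polytope of Grötschel and Wakabayashi (1990). Part (ii) of our theorem is an elementary signed counterpart and uses their partition model; see also Yang et al. (2009). Our main concern is the case in which the copula may depend on the marginals.

Compatibility has also been studied for Bernoulli variables (Chaganty and Joe, 2006), concordance measures (Hofert and Koike, 2019), Spearman's $\rho$ (Wang et al., 2019; Wang and Zhang, 2026) and tail dependence (Embrechts et al., 2016; Fiebig et al., 2017). Lemma A.1 is a signed form of the known representation of tail dependence matrices. For non-negative matrices, the inequalities (2.1), their sufficiency for the partition polytope when $d\le4$, and the five-cycle obstruction in Proposition 3.3 are also known from the polyhedral literature. To our knowledge, parts (iii)–(vi) of Theorem 2.3 are new.

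## 2 Generalised correlation matrices

### 2.1 Error systems

Write $[d]=\{1,\dots,d\}$ and $r^\pm=\max(\pm r,0)$. As in the examples of Fissler and Pohle (2023), each error $Z_i$ is obtained from $X_i$ by an increasing function determined by the law of $X_i$. We assume that the errors are non-constant and that the extremal products in (1.1) are integrable for every pair. No further moments are required.

Let $f_i$ be the left-continuous quantile function of $Z_i$. We call $f=(f_1,\dots,f_d)$ an *error system*. If $(U_1,\dots,U_d)$ follows a copula of $(X_1,\dots,X_d)$, the errors have the joint law of $(f_i(U_i))_{i\in[d]}$. Thus the *generalised correlation matrix*, with entries $r_{ij}=\mathrm{Cor}_{T_i,T_j}(X_i,X_j)$, depends only on $f$ and the copula. A matrix is *attainable for $f$* if some copula produces it.

Every error system arises from the mean. Every one also arises from expectiles at any fixed levels $\tau_i$, by taking $X_i=Z_i^+/(2\tau_i)-Z_i^-/(2-2\tau_i)$. Threshold errors, and quantile errors at arbitrary levels, give exactly the systems in which each $f_i$ is two-valued, up to positive factors.

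We identify a symmetric matrix $R$ with its off-diagonal entries. In particular, multiplication by a scalar does not affect the diagonal.

### 2.2 Definition and properties

**Definition 2.1 (Universal attainability).** $\mathcal U_d$ is the set of matrices attainable for every error system. $\mathcal B_d$ is the set of matrices attainable for every two-valued error system.

Thus $\mathcal U_d$ is the relevant set for mean and expectile correlation, and $\mathcal B_d$ for threshold correlation.

**Definition 2.2 (Partition matrices).** A *signed partition* consists of a partition of $[d]$ and signs $\sigma\in\{\pm1\}^d$. Write $i\sim j$ if $i$ and $j$ share a block. $\mathcal P_d$ is the set of matrices $R$ for which some random signed partition satisfies

$$
\mathbb P(i\sim j,\ \sigma_i=\sigma_j)=r_{ij}^+,\qquad
\mathbb P(i\sim j,\ \sigma_i\ne\sigma_j)=r_{ij}^-\qquad(i\ne j).
$$

The intersection of $\mathcal P_d$ with each closed orthant is convex and contains $0$. All three sets are preserved by taking principal submatrices and by adding a zero row and column.

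**Theorem 2.3 (Properties of generalised correlation matrices).** *Let $d\ge2$.*

**(i) Normalisation.** *Generalised correlation matrices are symmetric with entries in $[-1,1]$. Conversely, every symmetric $R$ with $|r_{ij}|<1$ for $i\ne j$ is attainable for some two-valued error system.*

**(ii) Common copula.** *There is one copula producing $R$ for all error systems if and only if $R\in\mathcal P_d$. Hence $\mathcal P_d\subseteq\mathcal U_d\subseteq\mathcal B_d$.*

**(iii) Symmetric ranges.** *Let $w_{ij}=w_{ji}\ge0$. The box $\{R:|r_{ij}|\le w_{ij}\}$ is contained in $\mathcal U_d$ if and only if*

$$
\sum_{j\ne i}w_{ij}\le1\quad(i\in[d]),\qquad
\sum_{\{j,k\}\subseteq S}w_{jk}\le\frac{|S|-1}{2}\quad(S\subseteq[d],\ |S|\text{ odd}).
$$

*The same criterion holds for $\mathcal P_d$ and $\mathcal B_d$.*

**(iv) Critical dimension.** *$\mathcal U_d=\mathcal P_d$ if and only if $d\le4$. In that case both sets equal $\mathcal B_d$ and consist of the matrices satisfying, for all $\sigma\in\{\pm1\}^d$,*

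$$
\sum_{j\in S}(\sigma_i\sigma_jr_{ij})^+-\sum_{\{j,k\}\subseteq S}(\sigma_j\sigma_kr_{jk})^+\le1
\qquad(i\in[d],\ S\subseteq[d]\setminus\{i\}),
\tag{2.1}
$$

$$
\sum_{\{j,k\}\subseteq S}\sigma_j\sigma_kr_{jk}\ge-\frac{|S|-1}{2}
\qquad(S\subseteq[d],\ |S|\text{ odd}).
\tag{2.2}
$$

**(v) Sharp order in high dimensions.** *Let $\kappa_d=\inf\{\kappa>0:\mathcal U_d\subseteq\kappa\mathcal P_d\}$. There is an absolute constant $c>0$ such that*

$$
c\log d\le\kappa_d\le4e\lceil e\log(2d)\rceil .
$$

*The same bounds hold with $\mathcal B_d$ in place of $\mathcal U_d$. Moreover, $R\in\mathcal B_d$ implies $\big(r_{ij}/(4-|r_{ij}|)\big)\in\mathcal P_d$.*

**(vi) Finite criterion.** *$R\in\mathcal U_d$ if and only if $R$ is attainable for every error system in which each error takes at most $2d+2$ values.*

For $d=2$, all three sets equal $[-1,1]$, and the copulas in (ii) are the mixtures described in the introduction. The converse at $\pm1$ in Fissler and Pohle (2023, Theorem 3.7) concerns single entries and carries over unchanged.

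The last statement of (v) shows that the logarithm is the price of preserving the exact proportions between the entries. If each entry may shrink by its own factor, a factor between 3 and 4 suffices in every dimension.

### 2.3 Examples

**Example 2.4 (The analogue of $[-1,1]$).** By (iii), every matrix with entries in $[-t,t]$ is attainable for all marginals exactly when

$$
t\le\frac1{d-1}\quad(d\text{ even}),\qquad t\le\frac1d\quad(d\text{ odd}).
$$

**Example 2.5 (Fair coins are not the worst case).** Let $r_{12}=r_{13}=r_{14}=t\ge0$, with all other entries zero. Three independent random signs $X_2,X_3,X_4$ and their majority $X_1$ attain $t=1/2$. By (iv), however, this matrix lies in $\mathcal U_4$ exactly when $t\le1/3$.

## 3 Error fields

### 3.1 Definition and properties

Put $b_u(p)=p-\mathbf 1\{u\le p\}$ for $u,p\in(0,1)$. For uniform $U$, the variable $b_U(p)$ is the quantile error at level $p$. Let $M$, $\Pi$ and $W$ be the bivariate comonotonicity, independence and countermonotonicity copulas, and set

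$$
K_r=r^+(M-\Pi)+r^-(W-\Pi).
$$

The next definition keeps the range and the mean of $b_U$, but places no restriction on the shape of its paths.

**Definition 3.1 (Error field).** An *error field for $R$* is a family of jointly measurable random functions $H_1,\dots,H_d$ on $(0,1)$ such that, for all $p,q$ and $i\ne j$,

$$
H_i(p)\in[p-1,p],\qquad \mathbb E[H_i(p)]=0,\qquad
\mathbb E[H_i(p)H_j(q)]=K_{r_{ij}}(p,q).
$$

**Proposition 3.2.** *If there is an error field for $R$, then $R\in\mathcal U_d$.*

### 3.2 Examples without a common copula

The following two results give the failure for $d\ge5$ in part (iv) and the lower bound in part (v).

**Proposition 3.3.** *Let $r_{ij}=1400/3497$ if $j-i\equiv\pm1\pmod5$, and $r_{ij}=0$ otherwise. Then $R\in\mathcal U_5\setminus\mathcal P_5$.*

**Proposition 3.4.** *For every sufficiently large integer $n$, there are $d\le8^{27n}$ and a non-negative $R\in\mathcal U_d$ such that $R\notin\kappa\mathcal P_d$ for all $0<\kappa<n/2100$.*

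## 4 Conclusion

Up to dimension four, the generalised correlation matrices that are compatible with all marginals have an explicit description, and each comes from one copula. Beyond that, adapting the copula to the marginals enlarges the range, by a factor of order $\log d$ in the extreme case. We have not obtained a closed-form list of inequalities for $\mathcal U_d$ when $d\ge5$, and we do not know whether $\mathcal U_d=\mathcal B_d$ there. The constants in part (v) have not been optimised.

# Appendix

## A Proofs and technical results

We first record Hoeffding's formula in a convenient form. For an error system $f$, define non-zero measures on $(0,1)$ by $\mu_i([u,v))=f_i(v)-f_i(u)$. Put $\omega(p)=\min(p,1-p)$. Since $f_i$ is integrable and centred,

$$
\int\omega\,d\mu_i<\infty,\qquad f_i(u)=\int b_u(p)\,d\mu_i(p).
$$

Under a copula $C$ with bivariate margins $C_{ij}$, we have $\mathbb E[Z_iZ_j]=\iint(C_{ij}-\Pi)\,d\mu_i\,d\mu_j$. The function $(M-W)(p,q)=\min(\omega(p),\omega(q))$ is $\mu_i\otimes\mu_j$-integrable because both extremal covariances are finite. A coupling produces $R$ if and only if

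$$
\mathbb E[Z_iZ_j]=\iint K_{r_{ij}}\,d\mu_i\,d\mu_j\qquad(i\ne j).
\tag{A.1}
$$

**Proof of Theorem 2.3(i).** Symmetry is clear, and the bounds follow from $W\le C_{ij}\le M$.

For the converse, we construct events inductively, starting with $\mathbb P(A_1)=1/2$. Suppose that the indicators of $A_1,\dots,A_k$ have the required correlations and a joint law $P$ with full support on $\{0,1\}^k$. Let $p_i=\mathbb P(A_i)$ and

$$
t_i=p_i+r_{i,k+1}^+(1-p_i)-r_{i,k+1}^-p_i\in(0,1).
$$

Let $Q$ be the product of the Bernoulli$(t_i)$ laws. Choose $0<\varepsilon\le\min_i\omega(p_i)$ with $\varepsilon Q(x)<P(x)$ for all $x$. Let $A_{k+1}$ occur together with the pattern $x$ with probability $\varepsilon Q(x)$. The new law has full support, and the new covariances are $\varepsilon(t_i-p_i)=K_{r_{i,k+1}}(p_i,\varepsilon)$, as required. ∎

**Proof of Theorem 2.3(ii).** Given a random signed partition for $R$, draw an independent uniform variable $V_B$ for each block $B$. For $i\in B$, set $U_i=V_B$ if $\sigma_i=1$, and $U_i=1-V_B$ otherwise. Then $C_{ij}=\Pi+K_{r_{ij}}$, so (A.1) holds for every $f$.

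Conversely, applying (A.1) with point masses $\mu_i$ shows that a common copula satisfies

$$
C_{ij}=r_{ij}^+M+r_{ij}^-W+(1-|r_{ij}|)\Pi .
$$

Put $i\sim j$ if $|U_i-\frac12|=|U_j-\frac12|$, and $\sigma_i=\operatorname{sign}(U_i-\frac12)$. This signed partition satisfies Definition 2.2. ∎

**Lemma A.1.** *Let $R\in\mathcal B_d$. For each $\sigma\in\{\pm1\}^d$, there are weights $\lambda_B^\sigma\ge0$, indexed by $\emptyset\ne B\subseteq[d]$, such that*

$$
\sum_{B\ni i}\lambda_B^\sigma=1,\qquad
\sum_{B\ni i,j}\lambda_B^\sigma=(\sigma_i\sigma_jr_{ij})^+\qquad(i\ne j).
$$

*Moreover, $R$ satisfies (2.1) and (2.2).*

*Proof.* Attain $R$ with $Z_i=\sigma_i(\mathbf 1_{A_i}-\varepsilon)$, where $\mathbb P(A_i)=\varepsilon\le1/2$. Changing the sign of one variable changes the sign of (1.1). Hence

$$
\mathbb P(A_i\cap A_j)=\varepsilon(\sigma_i\sigma_jr_{ij})^++O(\varepsilon^2).
$$

For $B\ne\emptyset$, the number $\varepsilon^{-1}\mathbb P(\{i:A_i\text{ occurs}\}=B)$ lies in $[0,1]$. A subsequential limit as $\varepsilon\downarrow0$ gives the weights.

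With $k_B=|B\cap S|$, the left side of (2.1) equals $\sum_B\lambda_B^\sigma\big(\mathbf 1\{i\in B\}k_B-\binom{k_B}2\big)$. This is at most $1$, since $k-\binom k2\le1$ for integers $k\ge0$.

For (2.2), attain $R$ with symmetric signs $Z_i$. Then $r_{jk}=\mathbb E[Z_jZ_k]$, and $(\sum_{j\in S}\sigma_jZ_j)^2\ge1$ when $|S|$ is odd. ∎

**Proof of Theorem 2.3(iii).** Suppose the box lies in $\mathcal B_d$. Apply (2.1) to the matrix that agrees with $w$ in row and column $i$ and vanishes elsewhere. Apply (2.2) to $-w$. With $\sigma\equiv1$, this gives the two conditions.

By Edmonds (1965), a non-negative vector satisfies these conditions if and only if it is the vector of edge probabilities of a random matching on $[d]$. If $w$ satisfies them, so does $(|r_{ij}|)$ for each $R$ in the box. Use the matched pairs as blocks, with relative signs given by $R$, and leave the other indices as singletons. This shows $R\in\mathcal P_d$. ∎

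**Proof of Theorem 2.3(iv).** For $d\ge5$, pad the matrix of Proposition 3.3 with zeros. For $d\le4$, by Lemma A.1, it remains to show that (2.1) and (2.2) imply $R\in\mathcal P_d$. Padding with zeros preserves these inequalities, so let $d=4$.

The inequalities and $\mathcal P_4$ are invariant under permutations and under the switchings $r_{ij}\mapsto\sigma_i\sigma_jr_{ij}$. Switch so that the first row is non-negative. If exactly two of $r_{23},r_{24},r_{34}$ are negative, switch their common index. If all three are negative, switch index 1. After relabelling, one of the following cases holds. Write $w_{ij}=|r_{ij}|$.

*Case 1: all entries are non-positive.* Inequality (2.1), with only $\sigma_i$ negative, gives $\sum_jw_{ij}\le1$. Inequality (2.2) gives the odd-set conditions. So part (iii) applies.

*Case 2: $r_{34}\le0$, and all other entries are non-negative.* Put $s_k=w_{1k}+w_{2k}+w_{34}$ for $k=3,4$. For $\{i,j\}=\{1,2\}$, we have

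$$
w_{i3}+w_{i4}+w_{34}\le1,
\tag{A.2}
$$

$$
w_{12}+(w_{i3}-w_{j3})^++(w_{i4}-w_{j4})^+\le1,
\tag{A.3}
$$

$$
s_3-w_{12}\le1,\qquad s_4-w_{12}\le1.
\tag{A.4}
$$

Here (A.2) follows from (2.2), and (A.3) from (2.1) at $i$ with $\sigma\equiv1$. For (A.4), use (2.1) at index 3 with only $\sigma_4$ negative, and vice versa.

Put $a^*=\min(w_{13},w_{23})$ and $b^*=\min(w_{14},w_{24})$. We use the block $\{1,2,3\}$ with probability $a\in[0,a^*]$ and the block $\{1,2,4\}$ with probability $b\in[0,b^*]$, where $a+b\le w_{12}$. The remaining pair probabilities are supplied by the three perfect matchings, with pairs deleted at random as needed. This is possible if

$$
a+b+\max(w_{12}-a-b,w_{34})+\max(w_{13}-a,w_{24}-b)+\max(w_{23}-a,w_{14}-b)\le1.
$$

Taking $w_{34}$ in the first maximum gives the requirements (A.2) and

$$
a-b\in I_1:=[s_3-1,\,1-s_4].
\tag{A.5}
$$

Taking the other term gives

$$
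\begin{gathered}
w_{12}+w_{13}+w_{23}-2a\le1,\qquad w_{12}+w_{14}+w_{24}-2b\le1,\\
w_{12}+w_{i3}+w_{i4}-a-b\le1\quad(i=1,2).
\end{gathered}
\tag{A.6}
$$

By (A.2),

$$
s_3-a^*+b^*=w_{34}+\max(w_{13},w_{23})+\min(w_{14},w_{24})\le1.
$$

Together with the symmetric inequality, this gives $a^*-b^*\in I_1$. If $a^*+b^*\le w_{12}$, take $(a,b)=(a^*,b^*)$. Then (A.6) follows from (A.3).

Otherwise take $a+b=w_{12}$. The first maximum is then $w_{34}$, so only (A.5) is needed. The bounds on $a$ and $b$ say that $a-b$ lies in both

$$
I_2=[-w_{12},w_{12}]\qquad\text{and}\qquad I_3=[w_{12}-2b^*,\,2a^*-w_{12}].
$$

Now $I_1\cap I_3$ contains $a^*-b^*$. Also $I_1\cap I_2\ne\emptyset$ by (A.4), and $I_2\cap I_3\ne\emptyset$ since $a^*,b^*\ge0$. Three pairwise intersecting intervals have a common point, which completes this case.

*Case 3: all entries are non-negative.* For such matrices, (2.1) and (2.2) reduce to (2.1) with $\sigma\equiv1$. The all-ones matrix lies in $\mathcal P_4$, so suppose $R$ differs from it.

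For $t\ge1$, the matrix with entries $1+t(r_{ij}-1)$ satisfies the inequalities with $|S|\in\{1,2\}$, because the all-ones matrix satisfies them with equality. Increase $t$ until an entry vanishes or an inequality with $|S|=3$ is tight. By convexity, it suffices to treat the resulting matrix, again called $R$.

If an entry vanishes, Case 2 applies. Otherwise, suppose the inequality at $i=1$ is tight. For $\{j,k,l\}=\{2,3,4\}$, use $\{1,j,k\}$ as the only non-singleton block with probability $r_{jk}$. Use $\{1,j\}$ as the only non-singleton block with probability

$$
r_{1j}-r_{jk}-r_{jl}=1-(r_{1k}+r_{1l}-r_{kl})\ge0.
$$

These six probabilities sum to one and reproduce $R$. ∎

**Proof of Theorem 2.3(v).** For large $d$, the lower bound follows from Proposition 3.4 with $n=\lfloor\log d/(27\log8)\rfloor$, after padding with zeros. Since $\kappa_d\ge1$, decreasing $c$ covers the remaining dimensions. The bound also holds for the larger set $\mathcal B_d$.

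Let $R\in\mathcal B_d$. Give each signed block $s=(B,\sigma)$ the weight $\nu_s=2^{-d}\lambda_B^\sigma$ from Lemma A.1. Then

$$
\sum_{s\ni i}\nu_s=1,\qquad\sum_{s\ni i,j}\nu_s=|r_{ij}|/2.
$$

If $\nu_s>0$ and $i,j\in B$ are distinct, then $\sigma_i\sigma_j=\operatorname{sign}r_{ij}$. Blocks cut out of these signed blocks therefore have the correct signs.

For the last assertion of (v), we use the min-hash construction (Broder, 1997). Give each $s$ an independent exponential clock of rate $\nu_s$. Each index joins the signed block containing it whose clock rings first. Then

$$
\mathbb P(i\sim j)=\frac{|r_{ij}|/2}{2-|r_{ij}|/2}=\frac{|r_{ij}|}{4-|r_{ij}|}.
$$

For the upper bound, we sample and then thin, in the spirit of contention resolution (Chekuri et al., 2014). Put $\ell=\lceil e\log(2d)\rceil$ and $L=\ell/e$. Independently draw $N_s\sim\mathrm{Poisson}(L\nu_s)$ copies of each $s$. Let $G$ be the event that every index lies in at most $\ell$ copies.

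Let $\gamma_s$ be the probability that $G$ holds after one copy of $s$ is added. The Poisson identity $\mathbb E[N\varphi(N)]=\mathbb E[N]\,\mathbb E[\varphi(N+1)]$ gives $\mathbb E[N_s\mathbf 1_G]=L\nu_s\gamma_s$. By Chernoff's bound,

$$
\gamma_s\ge1-d\,\mathbb P(\mathrm{Poisson}(L)\ge\ell)\ge1-de^{-L}\ge\tfrac12.
$$

On $G$, retain each copy of $s$ with probability $1/(2\gamma_s)$. Each index then independently selects at most one retained copy containing it, giving each such copy probability $1/\ell$. Indices selecting the same copy form a block. All other indices are singletons, as are all indices outside the event $G$. Thus

$$
\mathbb P(i\sim j)=\sum_{s\ni i,j}\frac{L\nu_s\gamma_s}{2\gamma_s\ell^2}=\frac{|r_{ij}|}{4e\ell}.
\qquad∎
$$

**Proof of Theorem 2.3(vi).** Only sufficiency needs proof. First let each $f_i$ be constant on the $2L$ equal subintervals of $(0,1)$, with values $z_{i1}\le\dots\le z_{i,2L}$. Write $l'=2L+1-l$. A probability vector $\pi$ on $[L]$ defines new marginals by putting mass $\pi_l/2$ on each of $z_{il}$ and $z_{il'}$.

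Centring these marginals imposes $d$ linear equations on $\pi$. The resulting polytope contains the uniform vector, which corresponds to $f$. Its vertices have at most $d+1$ non-zero coordinates, so their marginals have at most $2d+2$ atoms. The comonotonic and countermonotonic covariances are

$$
\tfrac12\sum_l\pi_l(z_{il}z_{jl}+z_{il'}z_{jl'}),\qquad
\tfrac12\sum_l\pi_l(z_{il}z_{jl'}+z_{il'}z_{jl}).
$$

Hence the covariances prescribed by $R$ are linear in $\pi$. By assumption they can be attained at each vertex. A constant component causes no difficulty, since it is zero and all its prescribed covariances vanish. Mixing the couplings at the vertices attains $R$ for $f$.

Next let the $\mu_i$ have compact support in $(0,1)$. Move their mass to the nearest multiples of $1/(2L)$, and apply the first step. Copulas are uniformly Lipschitz, so the resulting copulas have a uniformly convergent subsequence as $L\to\infty$. Its limit satisfies (A.1).

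For general $\mu_i$, restrict them to $[\delta,1-\delta]$ and take another subsequence as $\delta\downarrow0$. Equation (A.1) passes to the limit by dominated convergence, since $|C_{ij}-\Pi-K_{r_{ij}}|\le M-W$. ∎

## B Proofs for error fields

### B.1 From fields to couplings

We use the following theorem of Strassen (1965). Suppose $Y,Z$ are integrable, have equal means, and satisfy $\mathbb E(Y-t)^+\le\mathbb E(Z-t)^+$ for all $t$. Then they have a coupling with $\mathbb E[Z\mid Y]=Y$.

**Proof of Proposition 3.2.** Fix an error system. The range and mean of $H_i(p)$ give $\mathbb E|H_i(p)|\le2\omega(p)$, and therefore

$$
\mathbb E|H_i(p)H_j(q)|\le2(M-W)(p,q).
$$

By Fubini's theorem, $Y_i=\int H_i\,d\mu_i$ is integrable and centred, and

$$
\mathbb E[Y_iY_j]=\iint K_{r_{ij}}\,d\mu_i\,d\mu_j.
$$

The same bound, applied to $b_{U_i}$, shows that $f_i(U_i)f_j(U_j)$ is integrable under every copula.

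For an event $A$ of probability $a$,

$$
\mathbb E[H_i(p)\mathbf 1_A]\le\min\{ap,(1-a)(1-p)\}=\int_{1-a}^1b_u(p)\,du.
$$

Integrate against $\mu_i$ and take $A=\{Y_i>t\}$. This yields

$$
\mathbb E(Y_i-t)^+\le\int_{1-a}^1(f_i(u)-t)\,du\le\int_0^1(f_i(u)-t)^+\,du.
$$

Strassen's theorem provides a mean-preserving kernel from the law of $Y_i$ to the law with quantile function $f_i$. Draw $Z_1,\dots,Z_d$ from these kernels, independently given $(Y_1,\dots,Y_d)$. Then $\mathbb E[Z_iZ_j]=\mathbb E[Y_iY_j]$ for $i\ne j$, which is (A.1). ∎

### B.2 Dimension five

**Proof of Proposition 3.3.** Call the pairs $\{i,i+1\}$ *edges* and the other pairs *chords*, with indices modulo 5. A random partition representing $R$ never has a chord inside a block. It therefore joins at most two edges. Since $5\cdot1400/3497>2$, we have $R\notin\mathcal P_5$.

We construct an error field by mixing two fields. Put $r=140/347$ and $\gamma=r-2/5=6/1735$. Let $V=(1/6,5/6)$ and $T=(0,1)\setminus V$, and split $V$ into 40 equal intervals, called cells.

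For $E\in\{T,V\}$, let $M_E$ be the law of $(U,U)$ with $U$ uniform on $E$. Let $\Pi_V$ be uniform on $V^2$, and let $\Gamma$ be uniform on the union of the squares $I\times I$ over all cells $I$. Define

$$
D(p,q)=(M_V-\Gamma)\big((0,p]\times(0,q]\big).
$$

*The first field.* Choose $k\in\{0,\dots,4\}$ with probabilities

$$
\pi_0=\frac{10r-1}{9},\qquad
(\pi_1,\pi_2,\pi_3,\pi_4)=\frac5{18}\,(4-9r,\ 7r-2,\ 2-3r,\ r).
$$

These are positive and sum to one. Define $U_1,\dots,U_5$ as follows.

* If $k\ge1$, take maximum matchings of the paths $1,\dots,k$ and $k+1,\dots,5$. Together they have exactly two edges. Let $U_i$ be uniform on $T$ for $i\le k$, and uniform on $V$ otherwise. Matched variables are equal, and the matched pairs and the remaining variable are independent.
* If $k=0$, use the classes $\{1,2,3\},\{4,5\}$ with probability $1/8$, and the classes $\{1,2\},\{3\},\{4,5\}$ otherwise. Assign distinct, uniformly chosen cells to the classes. Then draw $U_1=U_2$, $U_3$ and $U_4=U_5$ independently and uniformly in their cells.

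Finally, apply a uniformly random rotation to the indices. Counting vertices, chords and edges in a path gives

$$
\begin{aligned}
\mathbb P(U_i\in T)&=(\pi_1+2\pi_2+3\pi_3+4\pi_4)/5=1/3,\\
\mathbb P(U_i,U_{i+2}\in T)&=(\pi_3+3\pi_4)/5=1/9,\\
\mathbb P(U_i,U_{i+1}\in T)&=(\pi_2+2\pi_3+3\pi_4)/5=r/3+(1-r)/9,\\
\mathbb P(U_i=U_{i+1}\in T)&=(\pi_2+\pi_3+2\pi_4)/5=r/3.
\end{aligned}
$$

By the first line, each $U_i$ is uniform on $(0,1)$.

Given $k=0$, the two variables of a chord share a cell with probability $1/40$, so their law is $\Pi_V$. Given $k\ge1$ and the rotation, they are independent and uniform on their respective sets $T$ or $V$. The second line therefore shows that they are independent.

Given $k=0$, the two variables of an edge are equal with probability $2/5$. They share a cell without being equal with probability $1/40$. Their conditional law is thus

$$
\tfrac25M_V+\eta\Gamma+(\tfrac35-\eta)\Pi_V,\qquad\eta=\tfrac2{195}.
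$$

Our choice of $r$ gives $\pi_0\eta=\gamma$. Unconditionally, they are also equal with probability $2/5$, so their law is

$$
\tfrac r3M_T+\big(\tfrac25-\tfrac r3\big)M_V+\gamma\Gamma+Q=rM-\gamma(M_V-\Gamma)+Q.
$$

Here $Q$ has constant density on each of $T^2$, $T\times V$, $V\times T$ and $V^2$. It has uniform marginals of mass $1-r$, and $Q(T^2)=(1-r)/9$. Hence $Q=(1-r)\Pi$.

It follows that the field $(b_{U_i})_i$ has covariance $rK_1-\gamma D$ on edges and zero on chords.

*The second field.* Draw independent uniform points $\zeta_I$ in the cells. Set

$$
\beta(p)=\mathbb P(\zeta_I\le p)-\mathbf 1\{\zeta_I\le p\}\quad(p\in I),\qquad\beta(p)=0\quad(p\in T).
$$

This process is centred, has covariance $40D$, and satisfies $|\beta|/6\le\omega$. With an independent copy $\beta'$, take a uniformly random rotation of $(\beta,\beta,0,\beta',\beta')/6$. This field has the required range. Its covariance is $\frac25\cdot\frac{40}{36}D=\frac49D$ on edges and zero on chords.

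*The mixture.* Choose the first field with probability $1/(1+9\gamma/4)$ and the second otherwise. The terms in $D$ cancel. The covariance on edges is

$$
\frac{r}{1+9\gamma/4}\,K_1=\frac{1400}{3497}\,K_1,
$$

so Proposition 3.2 applies. ∎

### B.3 The logarithmic lower bound

Put $J=8^n$ and $m=J^5$. Equip $\mathbb R^m$ with the inner product $g(v,v')=(n/m)\,v\cdot v'$.

**Lemma B.1.** *For all sufficiently large $n$, there are $x_1,\dots,x_J\in\{0,1\}^m$ such that*

*(a) $|g(x_j,x_j)-1|\le J^{-2}$ for all $j$, and $|g(x_j,x_l)-1/n|\le J^{-2}$ for $j\ne l$;*

*(b) $\|c\|_2^2\le5\max_j(c\cdot x_j)^2$ for all $c\in[0,\infty)^m$.*

*Proof.* Choose all coordinates independently as Bernoulli$(1/n)$ variables. By Hoeffding's inequality, (a) fails with probability at most $2J^2e^{-2J/n^2}$. By Chernoff's bound, except with probability at most $me^{-J/(8n)}$,

$$
\sum_jx_{jk}\ge\frac J{2n}\qquad\text{for all }k\in[m].
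\tag{B.1}
$$

Let $I_1,\dots,I_n\subseteq[m]$ be disjoint with $|I_l|=l$. The support of a given $x_j$ meets all these sets with probability at least $\prod_{l\le n}l/(2n)\ge(2e)^{-n}$. There are at most $m^{n^2}$ such families. So, except with probability at most $m^{n^2}\exp(-(4/e)^n)$, each family has an $x_j$ meeting all its sets.

The three failure probabilities tend to zero. Fix an outcome for which none of these failures occurs.

To prove (b), we may assume $\max_jc\cdot x_j\le1$. Then $\|c\|_1\le2n$ by (B.1). Sort the coordinates of $c$ in decreasing order, and let $I_1,\dots,I_n$ be the initial consecutive groups of sizes $1,\dots,n$. Put $a_l=\min_{k\in I_l}c_k$. Some $x_j$ meets every group, so $\sum_la_l\le1$. As the $a_l$ decrease, $a_l\le1/l$. Therefore

$$
\|c\|_2^2\le a_1^2+\sum_{l<n}(l+1)a_l^2+a_n\|c\|_1\le1+2+2.
\qquad∎
$$

**Proof of Proposition 3.4.** Let $\varepsilon=n^{-2}$, $\Lambda=m/\varepsilon$ and $N=J\Lambda^4$. With the standard basis $e_1,\dots,e_m$, put

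$$
\mathcal V=\{x_1,\dots,x_J\}\cup\{\varepsilon e_1,\dots,\varepsilon e_m\}.
$$

Take $N$ indices of each type $v\in\mathcal V$. Then $d=N(J+m)\le J^{27}$ for large $n$. For distinct indices of types $v$ and $v'$, define the entry of $R$ as $g(v,v')/100$.

*Step 1: $R\in\mathcal U_d$.* We construct a field indexed by types, treating the tails and the centre of $(0,1)$ separately. Let

$$
T=\big(0,\tfrac1{2n}\big)\cup\big(1-\tfrac1{2n},1\big),\qquad a(p)=\int_Tb_u(p)\,du.
$$

Then $|a|\le\omega$. For $E\subseteq(0,1)$, put $K^E(p,q)=\int_Eb_u(p)b_u(q)\,du$, so that $K^T+K^{T^c}=K_1$.

Let $\xi$ be uniform on $\{0,2\}$. If $\xi$ is independent of a family of variables $Y$, then replacing each $Y$ by $Y-\xi\,\mathbb EY$ centres the family and preserves all moments $\mathbb E[YY']$. This holds because $\mathbb E\xi=1$ and $\mathbb E\xi^2=2$.

For the tails, take $k$ uniform on $[m]$ and $U$ uniform on $T$, with $k,U,\xi$ independent. Write $\bar v$ for the average coordinate of $v$, and set

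$$
H'_v(p)=v_k\,b_U(p)-\xi\,n\bar v\,a(p).
$$

This field is centred and has covariance $g(v,v')K^T$. Since $v_k\in[0,1]$ and $n\bar v\le2$, it takes values in $5[p-1,p]$.

For the centre, let $\Phi_1,\dots,\Phi_m$ be independent copies of

$$
\Phi(p)=b_U(p)\mathbf 1\{U\notin T\}+\xi a(p),
$$

where $U$ is now uniform on $(0,1)$. The process $\Phi$ is centred with covariance $K^{T^c}$. Since $|b_u(p)|\le2n\,\omega(p)$ for $u\notin T$, it satisfies

$$
\Phi(p)\in3[p-1,p],\qquad|\Phi(p)|\le(2n+2)\,\omega(p).
\tag{B.2}
$$

By Lemma B.1(a), the matrix $(g(x_j,x_l)-1/n)_{j,l}$ differs from $(1-1/n)I$ by at most $1/J$ in operator norm. Its symmetric square root $A$ therefore differs from $\sqrt{1-1/n}\,I$ by at most $2/J$ in operator norm. Each row of this difference has $\ell^1$-norm at most $2/\sqrt J$.

The vectors

$$
y(x_j)=(n^{-1/2},A_{j1},\dots,A_{jJ},0,\dots,0)\in\mathbb R^m
$$

have Euclidean inner products $g(x_j,x_l)$. Hence $y$ extends to a linear isometry from $(\mathbb R^m,g)$ to Euclidean $\mathbb R^m$. Define, independently of $H'$,

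$$
H''_v=\sum_{l=1}^my_l(v)\Phi_l.
$$

This field is centred and has covariance $g(v,v')K^{T^c}$.

For large $n$, it also takes values in $5[p-1,p]$. For $v=x_j$, this follows from (B.2) and

$$
3(1+n^{-1/2})+(2n+2)\frac2{\sqrt J}\le5.
$$

For $v=\varepsilon e_k$, it follows from (B.2) and $\|y(v)\|_1\le\sqrt m\,\|y(v)\|_2=n^{-3/2}$.

Assign $(H'_v+H''_v)/10$ to every index of type $v$. This is an error field for $R$, so $R\in\mathcal U_d$.

*Step 2: the obstruction.* We use linear relations forced by a low-rank Gram matrix, an idea that also appears in Wang et al. (2019). Suppose $R\in\kappa\mathcal P_d$, and put $t=1/(100\kappa)$. Then some random partition joins distinct indices of types $v,v'$ with probability $t\,g(v,v')$.

For a block $B$, let $h_B(v)$ be the fraction of the indices of type $v$ that lie in $B$. Then $\sum_Bh_B(v)=1$, and

$$
\mathbb E\sum_Bh_B(v)h_B(v')=t\,g(v,v')+\theta_v\mathbf 1\{v=v'\},\qquad
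\theta_v=\frac{1-t\,g(v,v)}N\in\Big[0,\frac1N\Big].
\tag{B.3}
$$

Define

$$
c_B=\big(h_B(\varepsilon e_k)/\varepsilon\big)_{k\in[m]},\qquad\rho_{Bj}=c_B\cdot x_j-h_B(x_j).
$$

We have $\sum_B\|c_B\|_1=\Lambda$. Since $\sum_k(x_{jk}/\varepsilon)\,\varepsilon e_k-x_j=0$, the terms involving $g$ cancel when (B.3) is applied to $\rho_{Bj}^2$. Consequently,

$$
\mathbb E\sum_B\|c_B\|_2^2\ge tn,\qquad
\mathbb E\sum_B\rho_{Bj}^2\le\frac{1+m/\varepsilon^2}N\le\frac{\Lambda^2}N.
\tag{B.4}
$$

Call $B$ *large* if $\|c_B\|_\infty\ge1/\Lambda$. There are at most $\Lambda^2$ large blocks, and the other blocks contribute at most $1$ to $\sum_B\|c_B\|_2^2$.

Let $c$ be the sum of $c_B$ over the large blocks. By the Cauchy–Schwarz inequality,

$$
0\le c\cdot x_j\le1+\Lambda\Big(\sum_B\rho_{Bj}^2\Big)^{1/2}.
$$

Thus (B.4) gives $\mathbb E\max_j(c\cdot x_j)^2\le2+2J\Lambda^4/N=4$. Since the vectors $c_B$ are non-negative, Lemma B.1(b) yields

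$$
tn\le\mathbb E\sum_B\|c_B\|_2^2\le1+\mathbb E\|c\|_2^2\le21.
$$

Hence $\kappa\ge n/2100$. ∎
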